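\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{algorithm,algcompatible}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}

\title{Zeroth-order Stochastic Global Optimization\\ with Low-rank Sample Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a nonconvex objective $F(\x)=\E f(\x;\xi)$ on $\R^n$ from exact values of the sample losses. Each sample may be queried repeatedly, and its Hessian has rank at most a fixed $r$ at every point. This structure has been used to reach stationary points. We show that it makes \emph{global} minimization possible with a polynomial, dimension-free number of evaluations. Suppose that the sample derivatives of orders $2,\dots,s$ are uniformly bounded, that the sample gradient at the origin has sub-Gaussian norm, and that $F$ has a global minimizer in the unit ball. Already for $s=2$, an $\eps$-minimizer is found with $\cO(\eps^{-4r-5})$ evaluations, with any fixed confidence. For $s\ge 4r+6$ the count is $\min\{n,\eps^{-1}\}\,\eps^{-2-o(1)}$. Up to the $o(1)$, this many are necessary even for convex quadratics. All evaluations are made in one non-adaptive round. In contrast, an algorithm that sees only exact values of $F$ needs $\exp(\Omega(\eps^{-1/s}))$ of them in high dimension, even when $r=1$. Our bounds count function evaluations and not arithmetic operations.
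\end{abstract}

\section{Introduction}

Training a model usually means minimizing an average of losses,
\begin{align}
\min_{\x\in\R^n}F(\x):=\E_\xi f(\x;\xi), \label{eq:obj}
\end{align}
where $\xi$ is a random data point. A finite sum is the case of a uniformly distributed index $\xi$.

\subsection{Low-rank Hessians on a Single Sample}

Liu, Peng, Wang and Yu \cite{liu} pointed out that $\nabla^2f(\x;\xi)$ often has low rank even though $\nabla^2F(\x)$ does not. Here are three nonconvex examples.

\textbf{(M1) Nonlinear and robust regression.} A loss $\ell(\langle\mathbf a_\xi,\x\rangle,y_\xi)$ has Hessian rank at most one. This covers the Cauchy loss and the squared error of a sigmoid unit.

\textbf{(M2) Narrow neural networks.} Take $r$ hidden $\tanh$ units with fixed output weights. The loss depends on the first layer $W$ only through $W\mathbf a_\xi\in\R^r$, so its Hessian has rank at most $r$.

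\textbf{(M3) Losses with no fixed active subspace.} Let $\chi$ be a smooth bump supported in $(-\frac12,\frac12)$. The function $\sum_{j=2}^n\chi(x_1-j)\sin x_j$ has Hessian rank at most two, yet it depends on all $n$ coordinates. A related example appears in \cite{akiyama}.

\subsection{The Key Question}

The authors of \cite{liu} asked whether this structure helps stochastic zeroth-order optimization. They recover each sample Hessian by trace norm minimization and take cubic Newton steps. Their method reaches a second-order $\eta$-stationary point with $\cO(n\eta^{-7/2}+n^2r\eta^{-5/2})$ evaluations.

That argument uses the rank bound only at the current iterate. The bound is assumed at \emph{every} point, however, so it is a differential equation that constrains the whole loss. This suggests a stronger question.

\begin{quote}
\textit{Do low-rank sample Hessians allow us to find a global minimizer of \eqref{eq:obj} with polynomially many function evaluations, and if so, how many are needed?} \textbf{(Q)}
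\end{quote}

\subsection{Our Approach}

\subsubsection{Recovering a Whole Sample Loss}

A function whose Hessian has rank at most $m$ attains its extrema over a polytope on faces of dimension at most $m$. The difference of two rank-$r$ functions has rank at most $2r$. Hence a rank-$r$ function on an $\ell_1$-ball is stably determined by its values on the $2r$-dimensional faces, and there are only polynomially many of these.

To obtain a cost that is nearly linear in the number of variables, we also use the fact that the gradients of a low-rank function form a low-dimensional set. After a random rotation, a few coordinates of the gradient determine all the others. A transport argument then extends the function from a subspace of polylogarithmic dimension to the whole ball.

\subsubsection{Minimizing over a Gaussian Polytope}

We restrict \eqref{eq:obj} to the symmetric convex hull of $\cO(r/\eps)$ Gaussian vectors, dilated by two. With high probability this polytope contains an $\eps$-minimizer. Its vertices have norm of order $\sqrt n$, but the rank bound keeps the restricted losses smooth with constants that do not involve $n$. We recover many restricted losses coarsely and a few of them finely, combine them into a model of $F$, and minimize the model.

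\subsection{Prior Arts}

The classical bounds for zeroth-order stochastic optimization grow at least linearly in $n$ \cite{duchi,bg}. Bounds on the trace or effective rank of the Hessian remove this dependence for stationary points, and for objectives such as convex quadratics or Polyak--{\L}ojasiewicz functions \cite{mezo,yue,akiyama}; see \cite{peng} for lower bounds. Theorem \ref{thm:batch} shows that a trace norm bound cannot give a polynomial guarantee for global minimization.

Without structure, global minimization under $s$ bounded derivatives costs order $\eps^{-n/s}$ evaluations in fixed dimension $n$ \cite{ny}. Random embeddings avoid this cost when $F$ itself varies in a single low-dimensional subspace \cite{rembo,cmo}. That subspace can also be learned \cite{fsv,tc,clmo}. In our problem $\nabla^2F$ may have full rank, and by (M3) even one sample need not have such a subspace. Recovering ridge functions from points inside the unit ball suffers from the curse of dimensionality unless a nondegeneracy condition is imposed \cite{muv}. We query outside the ball and need no such condition. To our knowledge, no polynomial bound was previously known for (Q).

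Several of our tools are borrowed. The geometry of degenerate Hessians goes back to Hartman and Nirenberg \cite{hn}, and our maximum principle is an elementary relative of the comparison principle for Hessian eigenvalue equations \cite{br}. The transport step combines the Johnson--Lindenstrauss argument \cite{jl} with finite propagation speed for Hamilton--Jacobi equations \cite{cl}. The averaging step uses Maurey's empirical method \cite{pisier} and Heinrich's multilevel Monte Carlo method \cite{heinrich}. Akiyama \cite{akiyama} proved a dimension-free bound for first derivatives along Gaussian rays; Lemma \ref{lem:moment} gives such bounds for higher derivatives under the rank condition. Theorem \ref{thm:lower} adapts standard constructions \cite{duchi,ny}.

\subsection{Summary of Contributions}

Fix $r$, the smoothness order $s$ and the confidence level. Under Assumptions \ref{as:smooth}--\ref{as:min} below, we prove the following.
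\begin{itemize}
\item For every $s\ge2$, one round of $\cO(\eps^{-4r-5})$ evaluations finds a global $\eps$-minimizer, whatever the dimension (Theorem \ref{thm:poly}).
\item For $s\ge4r+6$, the minimax number of evaluations is $\min\{n,\eps^{-1}\}\,\eps^{-2-o(1)}$ (Theorems \ref{thm:main} and \ref{thm:lower}). The lower bound holds for adaptive algorithms on convex quadratics, so neither nonconvexity nor the lack of adaptivity changes the exponent.
\item Access to individual samples is essential. If only $F$ can be evaluated and $n\ge\eps^{-1/s}$, the cost is exponential in $\eps^{-1/s}$ (Theorem \ref{thm:batch}).
\end{itemize}

\section{Notations and Conventions}\label{sec:notation}

An algorithm may draw i.i.d.\ samples $\xi_1,\xi_2,\dots$, which it does not see. It may request the exact value $f(\x;\xi_i)$ for any $i$ and any $\x\in\R^n$, and each request is one evaluation. A point $\x$ is an \emph{$\eps$-minimizer} if $F(\x)\le F^*+\eps$, where $F^*=\inf_{\R^n}F$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a multilinear form. The function $f$ is jointly measurable, and $r\ge1$ and $s\ge2$ are integers.

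\begin{assumption}\label{as:smooth}
Each $f(\cdot;\xi)$ is in $C^s(\R^n)$, and $\|\nabla^jf(\x;\xi)\|\le1$ for all $\x$, $\xi$ and $2\le j\le s$. Also $\E|f(\mathbf0;\xi)|<\infty$ and $\E\exp(\|\nabla f(\mathbf0;\xi)\|^2)\le e$.
\end{assumption}

\begin{assumption}\label{as:rank}
$\operatorname{rank}\nabla^2f(\x;\xi)\le r$ for all $\x$ and $\xi$.
\end{assumption}

\begin{assumption}\label{as:min}
$F$ attains its minimum over $\R^n$ at some $\x^*$ with $\|\x^*\|\le1$.
\end{assumption}

The unit constants are a normalization. Suppose instead that the gradient at the origin is bounded by $L_1$, the $j$-th derivative by $L_j$, and $\|\x^*\|$ by $R$. Then the results apply to $f(R\x;\xi)/\max_jL_jR^j$. Assumption \ref{as:rank} is that of \cite{liu}. Unlike \cite{liu}, we require bounded Hessians and a bound on $\|\x^*\|$, and we do not require a uniform bound on the gradient variance.

\paragraph{The reduced problem.} Let $G\in\R^{n\times k}$ have i.i.d.\ standard Gaussian entries, independent of the samples. For $\z\in\R^k$ put
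\[
\phi(\z):=f(G\z;\xi)-f(\mathbf0;\xi),\qquad \Phi(\z):=\E_\xi\,\phi(\z)=F(G\z)-F(\mathbf0).
\]
Let $P_a=\{\z\in\R^k:\|\z\|_1\le a\}$, and let $P_a^d=P_a\cap\operatorname{span}(\e_1,\dots,\e_d)$ for $d\le k$. Let $S_m\subset\R^m$ be the standard simplex. An \emph{$m$-simplex of $P_a^d$} is an affine map $\pi:S_m\to P_a^d$ that sends vertices to vertices, with repetitions allowed. There are $(2d)^{m+1}$ such maps, and their images cover all faces of dimension at most $m$.

\paragraph{Constants.} We set $T:=k/\eps$ and fix a small $\theta\in(0,\frac1{10})$. Constants $C,c$ may depend on $r$, $s$, $\theta$ and the failure probability $\beta$, and $C_p$ also on $p$. They never depend on $n$, $k$, $\eps$ or $f$. The notation $T^{\cO(\theta)}$ stands for a factor at most $CT^{C'\theta}$, where $C'$ depends only on $r$ and $s$. We may assume that $\eps$ is below a constant, since otherwise we run the algorithm at that constant accuracy. Thus $T$ is as large as needed. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $D$, it fails with probability at most $C_DT^{-D}$. The probability is over both $G$ and the samples. An intersection of $T^C$ such events, with common constants, again holds w.o.p.

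\section{The Algorithm Procedure and Main Results}

The method draws $G$, reconstructs $\phi$ for a number of samples, averages the reconstructions, and minimizes the average. We describe the reconstruction first.

\subsection{Recovery from Low-dimensional Faces}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $g\in C^2(\R^k)$ have Hessian rank at most $m$ everywhere. Then the maximum and the minimum of $g$ over $P_a^d$ are attained on $m$-simplices.
\end{lemma}

\begin{proof}
For $\lambda>0$, a maximizer of $g(\z)+\lambda\|\z\|^2$ lies in the relative interior of some face. Suppose that this face has dimension greater than $m$. Then one of its unit tangent vectors lies in the kernel of $\nabla^2g$ at the maximizer. The second derivative of the perturbed function in that direction is $2\lambda>0$, a contradiction. Let $\lambda\to0$, and repeat with $-g$.
\end{proof}

Fix an even $m$, an integer $1\le q\le s$ and an accuracy $\delta\in[T^{-3},1]$. Put $J=\lceil(T^{2\theta}/\delta)^{1/(q-\theta)}\rceil$. With $\pi$ ranging over the $m$-simplices of $P_a^d$, define a grid and a H\"older norm by
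\[
\mathcal D=\bigcup_\pi\pi(S_m\cap J^{-1}\mathbb Z^m),\qquad \|g\|_\star=\max_\pi\|g\circ\pi\|_{C^{q-1,1-\theta}(S_m)}.
\]
We only use $m\le4r$, so
\begin{align}
|\mathcal D|\le(2d)^{m+1}(J+1)^m\le d^{m+1}\delta^{-m/q}\,T^{\cO(\theta)}. \label{eq:grid}
\end{align}
The procedure $\textsc{Recover}(g;P_a^d,m,q,\delta)$ evaluates $g$ on $\mathcal D$ and rounds the values down to multiples of $\delta T^{-\theta}$. It returns a function $\wh g\in C^s(\R^k)$ that has the same rounded values, has Hessian rank at most $m/2$ everywhere, and satisfies $\|\wh g\|_\star\le T^\theta$.

Here and in Algorithm \ref{alg:sample}, the choice follows a fixed rule, and the zero function is returned if there is no candidate. The rounded data take countably many values, so all outputs are measurable.

\begin{lemma}\label{lem:recover}
If $g\in C^s(\R^k)$ has Hessian rank at most $m/2$ everywhere and $\|g\|_\star\le T^\theta$, then $|\wh g-g|\le\delta$ on $P_a^d$.
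\end{lemma}

\begin{proof}
A candidate exists, namely $g$. The difference $h=\wh g-g$ has Hessian rank at most $m$. By Lemma \ref{lem:max}, it suffices to bound each $h\circ\pi$.

Take a point of $S_m$ with barycentric coordinates $\lambda_0,\dots,\lambda_m$. We have $\sum_i\lfloor J\lambda_i\rfloor\ge J-m$ and $J\ge q+m$. So there are integers $0\le n_i\le J\lambda_i$ with sum $J-q-m$. The point lies in $S'=\{\lambda'\in S_m:\lambda_i'\ge n_i/J\ \forall i\}$, which is a lattice translate of $\frac{q+m}{J}S_m$.

On $S'$, the function $h\circ\pi$ is within $CT^\theta J^{-(q-\theta)}\le C\delta T^{-\theta}$ of a Taylor polynomial of degree $q-1$. That polynomial is therefore bounded by $C\delta T^{-\theta}$ at the lattice points of $S'$. After rescaling, these points form a fixed set that determines polynomials of degree at most $q+m$. By equivalence of norms, $|h\circ\pi|\le C\delta T^{-\theta}\le\delta$ on $S'$.
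\end{proof}

\subsection{Recovery at Nearly Linear Cost}

With $d=k$, the bound \eqref{eq:grid} is a large power of $k$. When $s\ge8$, we apply \textsc{Recover} on a few coordinates only. Set
\begin{align}
q=\lfloor s/2\rfloor-1\ge3,\qquad d=\min\{k,\lceil\log^2T\rceil\},\qquad b=3\sqrt d,\qquad \tau=T^{-11}. \label{eq:par}
\end{align}
The difference quotient $D_j\phi=(\phi(\cdot+\tau\e_j)-\phi)/\tau$ has Hessian rank at most $2r$.

\begin{algorithm}[h]
\caption{Recovery of one sample to accuracy $\delta\in[T^{-2},1]$}\label{alg:sample}
\begin{algorithmic}[1]
\State Use the parameters \eqref{eq:par}, and put $\delta'=\delta/(25\sqrt d)$.
\State Apply $\textsc{Recover}(\,\cdot\,;P_{2b}^d,4r,q,\delta'/2)$ to $\phi$ and to $D_1\phi,\dots,D_k\phi$. Call the results $\wh\phi$ and $\wh\bu=(\wh u_1,\dots,\wh u_k)$.
\State \textbf{Output} a function $\psi\in C^s(\R^k)$ such that
\Statex \quad (E1) $|\psi-\wh\phi|\le\delta'$ on $P_b^d$;
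\Statex \quad (E2) for each $\z\in P_3+P_b^d$, some $\y\in P_{2b}^d$ satisfies $\|\nabla\psi(\z)-\wh\bu(\y)\|_\infty\le2\delta'$;
\Statex \quad (E3) $|\partial^\alpha\psi|\le T^\theta$ on $P_3$ for all multi-indices with $|\alpha|\le q$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sample}
Let Assumptions \ref{as:smooth} and \ref{as:rank} hold with $s\ge8$. Algorithm \ref{alg:sample} makes at most $k\,\delta^{-4r/q}\,T^{\cO(\theta)}$ evaluations, and w.o.p.\ $|\psi-\phi|\le\delta$ on $P_3$.
\end{proposition}

\subsection{Zeroth-order Stochastic Global Minimization}

Algorithm \ref{alg:main} is the complete method. In it, $K_0$ is the absolute constant of Lemma \ref{lem:embed}, and $\mathcal Z=P_2\cap k^{-2}\mathbb Z^k$. Every query point is a prescribed linear combination of at most $4r+2$ columns of $G$. All evaluations can therefore be made in one round.

\begin{algorithm}[h]
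\caption{Global minimization over a Gaussian polytope}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $r,s,\eps,\beta,\theta$.
\Statex \textbf{Option 1} ($s\ge2$):
\State Set $k=\lceil K_0r/(\beta\eps)\rceil$. Draw $G$ and $N=\lceil k\eps^{-2}T^{4\theta}\rceil$ samples.
\State Let $\wh\Phi$ be the average of $\textsc{Recover}(\phi;P_2,2r,1,\eps/8)$ over the samples.
\State \textbf{Output} $G\wh\z$, where $\wh\z$ minimizes $\wh\Phi$ over $\mathcal Z$.
\Statex \textbf{Option 2} ($s\ge8$):
\State Set $k=\lceil(K_0/\beta)\min\{n,r/\eps\}\rceil$ and draw $G$. Put $\delta_l=2^{-l}$ and $L=\lceil\log_2(T^\theta/\eps)\rceil$.
\FOR{$l=0,\dots,L$}
\State Draw $N_l=\lceil T^{4\theta}\eps^{-2}\delta_l^{2-4/q}\rceil$ fresh samples.
\State Let $\wh\Phi_l$ be the average of $\psi_l-\psi_{l-1}$ over these samples. Here $\psi_l$ is the output of Algorithm \ref{alg:sample} for the sample at accuracy $\delta_l$, and $\psi_{-1}=0$.
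\ENDFOR
\State \textbf{Output} $G\wh\z$, where $\wh\z$ minimizes $\wh\Phi=\sum_l\wh\Phi_l$ over $P_2$.
\end{algorithmic}
\end{algorithm}

In the next two theorems $\eps,\beta\in(0,1)$, and $\theta$ is small enough in terms of $r$, $s$ and, where it appears, $\nu$.

\begin{theorem}[Bounded Hessians]\label{thm:poly}
Let Assumptions \ref{as:smooth}--\ref{as:min} hold with $s=2$. With probability at least $1-\beta$, Option 1 returns an $\eps$-minimizer. It makes at most $K\eps^{-4r-5}$ evaluations, where $K$ depends only on $r$ and $\beta$.
\end{theorem}

\begin{theorem}[Smoother losses]\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:rank} hold with $s\ge8$, and put
\[
\kappa=\max\Big\{2,\ \frac{4r+4}{\lfloor s/2\rfloor-1}\Big\},\qquad\text{so that }\kappa=2\text{ when }s\ge4r+6.
\]
For every $\nu>0$ there is $K=K(r,s,\beta,\nu)$ with the following properties.
\begin{enumerate}
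\item[(a)] Under Assumption \ref{as:min}, Option 2 returns an $\eps$-minimizer with probability at least $1-\beta$. It makes at most $K\min\{n,\eps^{-1}\}\,\eps^{-\kappa-\nu}$ evaluations.
\item[(b)] From $Kn^{1+\nu}\eps^{-\kappa-\nu}$ non-adaptive evaluations one obtains a function $\wh F$ such that, with probability at least $1-\beta$,
\[
\sup_{\|\x\|\le1}\big|\wh F(\x)-(F(\x)-F(\mathbf0))\big|\le\eps.
\]
\end{enumerate}
\end{theorem}

By part (b), one set of evaluations suffices to minimize $F$ within $2\eps$ under any known constraints inside the unit ball.

In the lower bounds, algorithms may be adaptive and randomized. They must return an $\eps$-minimizer with probability at least $2/3$ on every instance of Assumptions \ref{as:smooth}--\ref{as:min}. The accuracy $\eps$ is below a constant, and this constant and $c>0$ depend only on $r$ and $s$.

\begin{theorem}[Lower bounds]\label{thm:lower}
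Let $r\ge1$ and $s\ge2$. Every algorithm needs at least
\begin{enumerate}
\item[(a)] $c\min\{n,\eps^{-1}\}\,\eps^{-2}$ evaluations, even if all samples are convex quadratics of rank one;
\item[(b)] $c\,\eps^{-r/s}$ evaluations, provided that $n\ge r$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Values of $F$ do not suffice]\label{thm:batch}
Let $r=1$, $s\ge2$ and $n\ge\eps^{-1/s}$. An algorithm whose queries return only the exact value $F(\x)$ needs at least $\exp(c\,\eps^{-1/s})$ queries. The same bound holds for sample evaluations if Assumption \ref{as:rank} is replaced by the condition that the sample Hessians have trace norm at most one.
\end{theorem}

\begin{remark}
For all $r$ and $s$, the optimal dimension-free exponent of $1/\eps$ lies between $\max\{3,r/s\}$ and an absolute constant times $1+r/s$. It equals $3$ for $s\ge4r+6$ and exceeds $3$ for $s<r/3$. A smoothness threshold linear in $r$ is thus necessary.
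\end{remark}

\begin{remark}
We claim no bound on the arithmetic needed to choose the reconstructions or to minimize $\wh\Phi$. The output $G\wh\z$ may lie far outside the unit ball. Our $\eps$ is a gap in function value, so it is not comparable with the stationarity tolerance $\eta$ of \cite{liu}.
\end{remark}

\section{Algorithm Analysis}

Assumptions \ref{as:smooth} and \ref{as:rank} hold throughout this section. We write $f$ for $f(\cdot;\xi)$ and put $\rho=\binom{r+s}{r}$.

\subsection{Dimension-free Regularity of the Reduced Loss}

We first show that the higher derivatives of $f$ also have low rank.

\begin{lemma}\label{lem:jet}
For every $\x$ there is a subspace $W$ with $\dim W\le\rho$ such that $\nabla^jf(\x)[\bv,\cdot,\dots,\cdot]=0$ for all $\bv\perp W$ and $2\le j\le s$.
\end{lemma}

\begin{proof}
We must show that the linear map $\bv\mapsto(\nabla^jf(\x)[\bv,\cdot,\dots,\cdot])_{j=2}^s$ has rank at most $\rho$. This is a closed condition on $\x$. In any nonempty open set, the points where the rank of $\nabla^2f$ is largest form a nonempty open subset. So we may assume that this rank is a constant $r'\le r$ near $\x$.

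The constant rank theorem gives, locally, $\nabla f=\Psi\circ y$. Here $y$ takes values in $\R^{r'}$, and both $\Psi$ and $y$ are of class $C^{s-1}$. Let $W$ be the span of the vectors $\partial^\alpha\Psi(y(\x))$ with $1\le|\alpha|\le s-1$. Then $\dim W\le\rho$. By the chain rule, every partial derivative of $\nabla f$ at $\x$ of order $1,\dots,s-1$ lies in $W$.
\end{proof}

It follows that $\partial^\alpha\phi$ has Hessian rank at most $\rho$ whenever $|\alpha|+2\le s$. For $s\ge3$ the same holds for $\|\nabla\phi-\bu\|^2$, with any fixed $\bu$. Indeed, both Hessians at $\z$ annihilate every $\bv$ with $G\bv\perp W$, where $W$ is taken at $G\z$.

We use Meyer's inequality for the Gaussian divergence \cite[Section 1.5]{nualart}. Let $Y\sim\mathcal N(\mathbf0,I_n)$ and $1<p<\infty$. Let $u=(u_1,\dots,u_n)$ be a $C^1$ map on $\R^n$ whose components take values in a Euclidean space, with $u$ and $Du$ of polynomial growth. Then, in Hilbert--Schmidt norms,
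\begin{align}
\Big\|\sum_iY_iu_i(Y)-\operatorname{div}u(Y)\Big\|_{L^p}\le c_p\big(\|u(Y)\|_{L^p}+\|Du(Y)\|_{L^p}\big), \label{eq:meyer}
\end{align}
where $\operatorname{div}u=\sum_i\partial_iu_i$ and $c_p$ depends only on $p$.

\begin{lemma}\label{lem:moment}
For $0\le j\le s/2$, $p\ge2$, any fixed $\z\in\R^k$ and any fixed unit vectors $\w_1,\dots,\w_j$,
\[
\|\partial_{\w_1}\cdots\partial_{\w_j}\phi(\z)\|_{L^p}\le C_p(1+\|\z\|)^{j+2}.
\]
\end{lemma}

\begin{proof}
\emph{The gradient of $f$.} Fix $\xi$ and a unit vector $\bv$, and let $Y$ be standard Gaussian. Then
\[
\frac{d}{dt}\E\,\partial_\bv f(tY)=\E\,\nabla^2f(tY)[\bv,Y]=\E\big[\Delta f(tY)\langle\bv,Y\rangle\big].
\]
For a mollification of $f$, Gaussian integration by parts shows that the last two expressions both equal $t\,\E\,\partial_\bv\Delta f(tY)$. The identity for $f$ follows by dominated convergence. Since $|\Delta f|\le r$, we obtain $\|\E\nabla f(tY)\|\le\|\nabla f(\mathbf0)\|+rt$ for $t\ge0$.

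The Gaussian Poincar\'e inequality bounds the total variance of $\nabla f(tY)$ by $rt^2$. Also, $\|\nabla f(tY)\|$ is a $t$-Lipschitz function of $Y$. Gaussian concentration and an average over $\xi$ give
\begin{align}
\|\nabla f(G\z)\|_{L^p}\le C_p(1+\|\z\|). \label{eq:gradmom}
\end{align}

\emph{Orders zero and one.} For $j\ge1$, polarization lets us take $\w_1=\dots=\w_j=\w$. Put $Y=G\w$, $t=\langle\z,\w\rangle$ and $X=G(\z-t\w)$. Then $Y$ is standard Gaussian and independent of $X$, and
\[
\partial_\w^j\phi(\z)=\nabla^jf(X+tY)[Y^{\otimes j}].
\]
We apply \eqref{eq:meyer} conditionally on $(X,\xi)$ and then integrate. For $j=1$, take $u=\nabla f(X+tY)$. We have $\|Du\|_{\rm HS}\le\sqrt r|t|$ and $|\operatorname{div}u|\le r|t|$, so \eqref{eq:gradmom} gives the bound $C_p(1+\|\z\|)$. Integrating along the segment from $\mathbf0$ to $\z$ gives the case $j=0$.

\emph{Higher orders.} For $0\le h\le i$ and $l\ge0$, define the symmetric tensor
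\[
A_{i,l,h}=(\nabla^i\Delta^lf)(X+tY)[Y^{\otimes h}].
\]
We claim that $\|A_{i,l,h}\|_{L^p}\le C_p(1+|t|)^h$ whenever $2\le i+2l\le s-h$. For $h=0$, write the tensor in an orthonormal basis adapted to $W$. Lemma \ref{lem:jet} bounds its Hilbert--Schmidt norm by $\rho^s$. For $h\ge1$, take $u=A_{i,l,h-1}$. Its contraction with $Y$ is $A_{i,l,h}$, and
\begin{align*}
Du&=tA_{i+1,l,h-1}+(h-1)A_{i,l,h-2},\\
\operatorname{div}u&=tA_{i-1,l+1,h-1}+(h-1)A_{i-2,l+1,h-2}.
\end{align*}
The last terms are absent when $h=1$. The tensor $u$ and all tensors on the right satisfy the index condition with a smaller $h$. The claim follows from \eqref{eq:meyer} by induction on $h$. For $2\le j\le s/2$, it applies to $A_{j,0,j}=\partial_\w^j\phi(\z)$.
\end{proof}

The maximum principle turns these pointwise moments into uniform bounds.

\begin{lemma}\label{lem:sup}
(a) If $a\ge1$, $|\alpha|+1\le s/2$ and $p>\rho$, then
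\[
\E\sup_{P_a}|\partial^\alpha\phi|^p\le C_p\,k^{\rho+1}a^{(|\alpha|+4)p}.
\]
In particular, w.o.p.\ the supremum is at most $T^{\theta/2}a^{|\alpha|+4}$ for all such $\alpha$.

(b) Consider the norm $\|\cdot\|_\star$ with any $d\le k$, $m\le4r$ and $1\le a\le7\log T$. If $q\le s/2$, then $\|\phi\|_\star\le T^\theta$ w.o.p. If $q+1\le s/2$, then also $\max_j\|D_j\phi\|_\star\le T^\theta$ w.o.p.
\end{lemma}

\begin{proof}
(a) By Lemmas \ref{lem:max} and \ref{lem:jet}, the supremum of $|g|$, for $g=\partial^\alpha\phi$, is attained on one of the $(2k)^{\rho+1}$ $\rho$-simplices $\pi$. Morrey's inequality gives
\[
\sup|g\circ\pi|^p\le C_p\int_{S_\rho}\big(|g\circ\pi|^p+\|\nabla(g\circ\pi)\|^p\big).
\]
The edges of $\pi$ have length at most $2a$. Take expectations, apply Lemma \ref{lem:moment}, and sum over $\pi$. The last assertion follows from Markov's inequality with large $p$, because $k\le T$ and the power of $k$ does not grow with $p$.

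(b) Use instead the Sobolev embedding $W^{q,p}(S_m)\subset C^{q-1,1-\theta}(S_m)$ for $p\ge m/\theta$. It gives $\E\|\phi\|_\star^p\le C_pk^{m+1}a^{Cp}$. The same bound holds for $D_j\phi=\int_0^1\partial_j\phi(\cdot+\lambda\tau\e_j)\,d\lambda$, at the cost of one more derivative. Apply Markov's inequality again.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:sample}}

In this subsection $s\ge8$, and the parameters are those of \eqref{eq:par}. To measure how well the first $d$ coordinates control a vector $\bu\in\R^k$, define
\[
\Lambda(\bu)=\|\bu\|_\infty-\sqrt d\,\max_{i\le d}|u_i|.
\]
We have
\begin{align}
\Lambda(t\bu)=|t|\Lambda(\bu),\qquad|\Lambda(\bu)-\Lambda(\bu')|\le2\sqrt d\,\|\bu-\bu'\|_\infty. \label{eq:Lam}
\end{align}
Let $B$ be the Euclidean ball of radius $\sqrt T$ about the origin. Then $P_4+P_{2b}^d\subset B\subset P_T$.

\begin{lemma}\label{lem:secant}
W.o.p., all partial derivatives of $\phi$ of orders two and three are bounded by $T^8$ on $P_T$, and
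\begin{align}
\Lambda\big(\nabla\phi(\z)-\nabla\phi(\z')\big)\le T^{-14}\qquad\text{for all }\z,\z'\in B. \label{eq:secant}
\end{align}
\end{lemma}

\begin{proof}
The first statement follows from Lemma \ref{lem:sup}(a) with $a=T$. If $d=k$, then $\Lambda\le0$ and \eqref{eq:secant} is trivial. So assume that $d\ge\log^2T$.

For $\bu\in\nabla\phi(P_T)$, the minimum of $\|\nabla\phi-\bu\|^2$ over $P_T$ is zero. By Lemmas \ref{lem:max} and \ref{lem:jet}, it is attained on a $\rho$-simplex. Thus the $\rho$-simplices already produce the whole set $\nabla\phi(P_T)$. When the first statement holds, the gradients at a fixed grid of $T^C$ points on these simplices form a Euclidean $T^{-15}$-net of that set.

Let $O$ be a uniformly random orthogonal $k\times k$ matrix, independent of $\phi$. For a fixed $\bu\ne\mathbf0$, the direction of $O^\top\bu$ is distributed as that of a standard Gaussian vector $\zeta$. Hence
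\[
\mathbb P\big(\Lambda(O^\top\bu)>0\big)\le\mathbb P\big(\|\zeta\|_\infty>\sqrt d\big)+\mathbb P\big(\max_{i\le d}|\zeta_i|<1\big)\le2ke^{-d/2}+0.7^d.
\]
This is smaller than any power of $1/T$. Take a union bound over the differences of net points and use \eqref{eq:Lam}. W.o.p., every $\bu\in\nabla\phi(B)-\nabla\phi(B)$ satisfies $\Lambda(O^\top\bu)\le4\sqrt d\,T^{-15}\le T^{-14}$. Since $OB=B$, this is \eqref{eq:secant} for $\phi\circ O$. Finally, $\phi\circ O$ has the same law as $\phi$, because $GO$ has the same law as $G$.
\end{proof}

\begin{lemma}[Transport]\label{lem:transport}
Let $\Theta:\R^k\to\R^{k'}$ be $C^1$, and let $a,\gamma\ge0$. Suppose that
\[
\Lambda(D\Theta(\z)^\top\w)\le\gamma\qquad\text{for all }\z\in P_3+P_{a+b}^d\text{ and }\|\w\|_1\le1.
\]
Then for every $\z_0\in P_3+P_a^d$, some $\y\in P_{a+b}^d$ satisfies $\|\Theta(\z_0)-\Theta(\y)\|_\infty\le3\gamma$.
\end{lemma}

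\begin{proof}
Write $\z_0=\bar\z+\y_0$ with $\bar\z\in P_3$ and $\y_0\in P_a^d$. Let $A$ be the Jacobian of $\Theta$ at any point of $P_3+P_{a+b}^d$. By the minimax theorem and $b=3\sqrt d$,
\[
\min_{\bv\in P_b^d}\|A(\bar\z-\bv)\|_\infty=\max_{\|\w\|_1\le1}\Big(\langle A^\top\w,\bar\z\rangle-b\max_{i\le d}|(A^\top\w)_i|\Big)\le3\gamma.
\]
Fix an integer $M$. For $i<M$, put $\z_{i+1}=\z_i-(\bar\z-\bv_i)/M$, where $\bv_i$ attains this minimum at $\z_i$. Then
\[
\z_i=(1-i/M)\bar\z+\y_0+\frac1M\sum_{j<i}\bv_j\in P_3+P_{a+b}^d,\qquad\z_M\in P_{a+b}^d.
\]
The Jacobian is uniformly continuous on this compact convex set. So $\|\Theta(\z_M)-\Theta(\z_0)\|_\infty\le3\gamma+o(1)$ as $M\to\infty$. Let $\y$ be a limit point of the endpoints $\z_M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
The algorithm makes at most $(k+1)|\mathcal D|+1$ evaluations. Since $d$ is at most polylogarithmic in $T$, the count follows from \eqref{eq:grid}.

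We work on the events of Lemma \ref{lem:sup}(a) with $a=3$, Lemma \ref{lem:sup}(b) with $a=2b$, and Lemma \ref{lem:secant}. Since $T$ is large, $\delta'\ge6\sqrt d\,T^{-3}$. On $P_{2b}^d$ we have $|D_j\phi-\partial_j\phi|\le T^8\tau/2=T^{-3}/2$. Lemma \ref{lem:recover} therefore gives
\begin{align}
|\wh\phi-\phi|\le\delta',\qquad\|\wh\bu-\nabla\phi\|_\infty\le\delta'\qquad\text{on }P_{2b}^d. \label{eq:data}
\end{align}

\emph{The function $\phi$ is a candidate.} It satisfies (E1) by \eqref{eq:data} and (E3) by Lemma \ref{lem:sup}(a). For (E2), let $\z\in P_3+P_{2b}^d$ and $\|\w\|_1\le1$. Then
\[
\Big\|\nabla^2\phi(\z)\w-\frac{\nabla\phi(\z+\tau\w)-\nabla\phi(\z)}{\tau}\Big\|_\infty\le\frac{T^{-3}}2.
\]
By \eqref{eq:Lam} and \eqref{eq:secant}, $\Lambda(\nabla^2\phi(\z)\w)\le2\sqrt d\,T^{-3}$. Apply Lemma \ref{lem:transport} with $\Theta=\nabla\phi$ and $a=b$. For each $\z\in P_3+P_b^d$, it gives $\y\in P_{2b}^d$ with $\|\nabla\phi(\z)-\nabla\phi(\y)\|_\infty\le\delta'$. Together with \eqref{eq:data}, this proves (E2).

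\emph{Every candidate $\psi$ is close to $\phi$.} Let $\z\in P_3+P_b^d$. By (E2) and \eqref{eq:data}, some $\y\in P_{2b}^d$ satisfies $\|\nabla\psi(\z)-\nabla\phi(\y)\|_\infty\le3\delta'$. Then \eqref{eq:Lam} and \eqref{eq:secant} give
\[
\Lambda\big(\nabla\psi(\z)-\nabla\phi(\z)\big)\le T^{-14}+6\sqrt d\,\delta'\le7\sqrt d\,\delta'.
\]
Apply Lemma \ref{lem:transport} with $\Theta=\psi-\phi$ and $a=0$. On $P_b^d$ we have $|\psi-\phi|\le2\delta'$ by (E1) and \eqref{eq:data}. Hence $|\psi-\phi|\le(21\sqrt d+2)\delta'\le\delta$ on $P_3$.
\end{proof}

\subsection{Convergence Analysis for Algorithm \ref{alg:main}}

We need to know that the Gaussian polytope contains a good point, and that sample averages converge uniformly on it.

\begin{lemma}\label{lem:embed}
There is an absolute constant $K_0$ such that each conclusion below holds with probability at least $1-\beta/2$.
\begin{enumerate}
\item[(a)] If Assumption \ref{as:min} holds and $k\ge K_0r/(\beta\eps)$, then $\min_{\z\in\mathcal Z}F(G\z)\le F^*+\eps/2$.
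\item[(b)] If $k\ge K_0n/\beta$, then the pseudoinverse satisfies $GG^\dagger=I_n$, and $G^\dagger\x\in P_2$ for all $\|\x\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\x^*=\|\x^*\|\bv$ with $\|\bv\|=1$, and put $\g=G^\top\bv$. By Chebyshev's inequality, $\frac12\sqrt k\le\|\g\|\le2\sqrt k$ except with probability $\cO(1/k)$. Condition on such a $\g$. Round the coordinates of $\|\x^*\|\g/\|\g\|^2$ toward zero to multiples of $k^{-2}$, and call the result $\z$. Then $\|\z\|\le2/\sqrt k$, so $\z\in\mathcal Z$. Moreover,
\[
G\z=\x^*+t\bv+\|\z\|Y,\qquad|t|\le\|\g\|k^{-3/2}\le2/k,
\]
where $t$ is determined by $\g$ and $Y$ is standard Gaussian on $\bv^\perp$.

The matrix $\nabla^2F$ has operator norm at most $1$ and trace norm at most $r$, and $\nabla F(\x^*)=\mathbf0$. Taylor's theorem along $\bv$ and the heat equation on $\bv^\perp$ give
\[
\E[F(G\z)-F^*\mid\g]\le t^2/2+r\|\z\|^2/2\le4r/k.
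\]
Since $F\ge F^*$, Markov's inequality finishes the proof.

(b) For $k\ge n$, the smallest singular value of $G$ is at least $\sqrt k-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ \cite{ds}. For $k\ge16n$ and $t=\sqrt k/4$, this gives $\|G^\dagger\x\|_1\le\sqrt k\,\|G^\dagger\x\|\le2$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $g_1,\dots,g_N$ be i.i.d.\ random $C^2$ functions, and let $M=\max_i\max_{|\alpha|\le2}\sup_{P_2}|\partial^\alpha g_i|$ be integrable. Then
\[
\E\sup_{P_2}\Big|\frac1N\sum_ig_i-\E g_1\Big|\le C\,\E[M]\,\log(2N)\sqrt{\frac{\log(2k)}N}.
\]
\end{lemma}

\begin{proof}
Fix the functions $g_i$. Each $\z\in P_2$ is the mean of a random vertex of $P_2$. Let $\z_t$ be the average of $t$ independent copies of that vertex. Changing one copy changes $g_i(\z_t)$ by at most $4M/t$. The Efron--Stein inequality gives $\operatorname{Var}g_i(\z_t)\le8M^2/t$. Replacing the copies by $\z$ one at a time, with a second-order Taylor expansion at each step, gives $|\E g_i(\z_t)-g_i(\z)|\le8M/t$. So some realization of $\z_t$ satisfies
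\[
\frac1N\sum_i\big(g_i(\z_t)-g_i(\z)\big)^2\le\frac{72M^2}t.
\]
There are at most $(2k)^t$ averages of $t$ vertices. Hence the covering numbers of $P_2$ in this empirical metric satisfy $\log\mathcal N(\eta)\le CM^2\eta^{-2}\log(2k)$ for $\eta\le2M$.

Dudley's entropy bound \cite[Chapter 5]{wainwright} bounds the Rademacher average by
\[
\frac{C}{\sqrt N}\Big(M+\int_{M/\sqrt N}^{2M}\sqrt{\log\mathcal N(\eta)}\,d\eta\Big).
\]
Evaluate the integral and apply symmetrization.
\end{proof}

In both options it suffices to show that, with probability at least $1-\beta/2$,
\begin{align}
|\wh\Phi-\Phi|\le\eps/4\quad\text{on the search set ($\mathcal Z$ or $P_2$).} \label{eq:goal}
\end{align}
Indeed, by Lemma \ref{lem:embed} the search set contains a point with $F(G\z)\le F^*+\eps/2$, except with probability $\beta/2$. Then \eqref{eq:goal} gives $F(G\wh\z)\le F^*+\eps$.

\begin{proof}[Proof of Theorem \ref{thm:poly}]
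Let $\phi_1,\dots,\phi_N$ be the reduced losses. By Lemmas \ref{lem:recover} and \ref{lem:sup}(b), w.o.p.\ all of them are recovered within $\eps/8$ on $P_2$. Lemma \ref{lem:sup}(a) with large $p$ gives $\E\max_i\sup_{P_2}|\phi_i|\le CT^\theta$. Also $\log|\mathcal Z|\le k\log(5k^2)$.

Given $G$, the $\phi_i$ are i.i.d.\ with mean $\Phi$. Symmetrization and the sub-Gaussian maximal inequality give
\[
\E\max_{\mathcal Z}\Big|\frac1N\sum_i\phi_i-\Phi\Big|\le CT^\theta\sqrt{\frac{k\log T}N}\le C\eps\,T^{-\theta}\sqrt{\log T}.
\]
Markov's inequality now gives \eqref{eq:goal}. By \eqref{eq:grid}, the number of evaluations is at most
\[
Nk^{2r+1}\eps^{-2r}\,T^{\cO(\theta)}\le\eps^{-4r-4}\,T^{\cO(\theta)}.
\]
Since $T\le C\eps^{-2}$, a small $\theta$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The next three estimates hold for every $k$. Note that $T^{-2}\le\frac12\eps T^{-\theta}\le\delta_L\le\eps T^{-\theta}$ and $N_l\le T^3$.

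\emph{Bias.} Given $G$, the mean of $\wh\Phi$ telescopes to $\E_\xi\psi_L$. By Proposition \ref{prop:sample}, w.o.p.\ $|\psi_L-\phi|\le\delta_L$ on $P_2$. On the exceptional event we use $|\psi_L|\le T^\theta$, Lemma \ref{lem:sup}(a) and the Cauchy--Schwarz inequality. This gives
\[
\E\sup_{P_2}|\E_\xi\psi_L-\Phi|\le2\eps T^{-\theta}.
\]

\emph{Fluctuation.} Let $g=\psi_l-\psi_{l-1}$. By (E3), its derivatives of order at most $q$ are always bounded by $2T^\theta$ on $P_3$. For $l\ge1$, w.o.p.\ we also have $|g|\le3\delta_l$ on $P_3$.

Take $\z\in P_2$, two indices $i,j$, and $h=\delta_l^{1/q}/2$. For $(t_1,t_2)\in[0,1]^2$, the point $\z+ht_1\e_i+ht_2\e_j$ lies in $P_3$. Consider the Taylor polynomial of degree $q-1\ge2$ of $g(\z+ht_1\e_i+ht_2\e_j)$ at the origin. It is bounded on the square by $3\delta_l+CT^\theta h^q\le CT^\theta\delta_l$, so its coefficients are bounded by $CT^\theta\delta_l$ as well. Dividing by at most $h^2$, we obtain
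\[
\max_{|\alpha|\le2}\sup_{P_2}|\partial^\alpha g|\le CT^\theta\delta_l^{1-2/q}\qquad\text{w.o.p.}
\]
For $l=0$ this is immediate from (E3). The left side never exceeds $2T^\theta$. So the quantity $M$ of Lemma \ref{lem:uniform}, for the samples of level $l$, satisfies $\E M\le CT^\theta\delta_l^{1-2/q}$. Apply that lemma conditionally on $G$. By the choice of $N_l$,
\[
\E\sup_{P_2}\big|\wh\Phi_l-\E[\wh\Phi_l\mid G]\big|\le C\eps\,T^{-\theta}\log^{3/2}T.
\]
There are $\cO(\log T)$ levels. Adding the bias, we get $\E\sup_{P_2}|\wh\Phi-\Phi|\le C\eps\,T^{-\theta}\log^3T$. Markov's inequality gives \eqref{eq:goal}.

\emph{Cost.} The quantity inside the ceiling in $N_l$ is at least one. By Proposition \ref{prop:sample}, the number of evaluations is at most
\[
\sum_{l=0}^LN_l\,k\,\delta_l^{-4r/q}\,T^{\cO(\theta)}\le k\eps^{-2}\,T^{\cO(\theta)}\max_{l\le L}\delta_l^{\,2-(4r+4)/q}\le k\eps^{-\kappa}\,T^{\cO(\theta)}.
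\]

For (a), we have $k\le C\min\{n,\eps^{-1}\}$ and $T\le C\eps^{-2}$, so a small $\theta$ gives the stated count. For (b), build $\wh\Phi$ in the same way with $k=\lceil K_0n/\beta\rceil$, so that $T\le Cn/\eps$. Put $\wh F(\x)=\wh\Phi(G^\dagger\x)$, and combine \eqref{eq:goal} with Lemma \ref{lem:embed}(b).
\end{proof}

\section{Lower Bounds}

In this section $d\le n$ is the number of active coordinates of a hard instance, and we identify $\R^d$ with the span of $\e_1,\dots,\e_d$. For $\sigma\in\{\pm1\}^d$, put $\x^\sigma=\sigma/\sqrt d$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Put $\lambda=30\eps\le\frac12$ and $d=\min\{n,\lfloor1/\lambda\rfloor\}$. Let $I$ be uniform on $\{1,\dots,d\}$, and let $Z\sim\mathcal N(\mathbf0,I_d/(8d))$ be independent of $I$. Define
\[
f(\x;I,Z)=\frac{\lambda d}2\,x_I^2-\langle\lambda\x^\sigma+Z,\x\rangle,\qquad\text{so that}\qquad F(\x)-F^*=\frac\lambda2\sum_{i\le d}(x_i-x_i^\sigma)^2.
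\]
All assumptions hold, because $\lambda d\le1$ and $\E e^{\|\lambda\x^\sigma+Z\|^2}\le e^{2\lambda^2}(1-\frac1{2d})^{-d/2}\le e$. The signs of an $\eps$-minimizer differ from $\sigma$ in at most $d/15$ coordinates. So the expected fraction of wrong signs of a successful algorithm is at most $\frac13+\frac1{15}=\frac25$.

Reveal the indices $I$ to the algorithm. A query on a sample then amounts to observing $\langle\lambda\x^\sigma+Z,\bv\rangle$. Here $\bv\in\R^d$ is a unit vector orthogonal to the earlier directions used on that sample, unless the query gives no new information. Given the past, this observation is $\mathcal N(\lambda\langle\x^\sigma,\bv\rangle,\frac1{8d})$. Flipping $\sigma_j$ contributes $16\lambda^2v_j^2$ to the Kullback--Leibler divergence.

Suppose that the algorithm makes $Q$ queries. By the chain rule, the divergence between the transcripts under $\sigma$ and under its $j$-th flip is at most $16\lambda^2Q/d$ on average over $\sigma$ and $j$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{8\lambda^2Q/d}$. For uniform $\sigma$, the expected fraction of wrong signs is therefore at least $\frac12(1-\sqrt{8\lambda^2Q/d})$. Comparing with $\frac25$ gives $Q\ge d/(200\lambda^2)$.

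(b) Consider $M$ objectives with pairwise disjoint supports, each with minimum $-2\eps$. Fix the random seed and answer all $Q$ queries by zero. The queries and the output meet at most $Q+1$ supports, and the algorithm fails on every other objective. Averaging over the seed gives
\begin{align}
Q+1\ge2M/3. \label{eq:needle}
\end{align}
Let $\chi\in C^\infty(\R^r)$ be supported in the unit ball, with $0\le\chi\le\chi(\mathbf0)=1$. Take the noiseless instances $f(\x)=-2\eps\chi\big(((x_1,\dots,x_r)-\mathbf c)/h\big)$ with $\|\mathbf c\|\le1$ and $h=C\eps^{1/s}$. They satisfy all assumptions when $C$ is large enough. We can choose $M\ge ch^{-r}$ of them with disjoint supports.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Let $\chi_0\ge0$ be a nonzero smooth even function supported in $[-\frac13,\frac13]$, and put $\chi=\chi_0*\chi_0/\|\chi_0\|_2^2$. Then $\chi$ is supported in $(-1,1)$, and $0\le\chi\le\chi(0)=1$. It is the characteristic function of a symmetric random variable $\omega$ with all moments finite. Let $\w=\sqrt d\,(\omega_1,\dots,\omega_d)$, with independent copies $\omega_i$. The $2^d$ functions
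\[
F_\sigma(\x)=-2\eps\prod_{i\le d}\chi(\sqrt d\,x_i-\sigma_i)=-2\eps\,\E\cos\langle\w,\x-\x^\sigma\rangle
\]
have disjoint supports, and $F_\sigma$ attains its minimum $-2\eps$ at $\x^\sigma$.

Put $A=\E(1+\|\w\|)^s\le Cd^s$. Draw $\xi$ from the law of $\w$ reweighted by $(1+\|\w\|)^s/A$, and set
\[
f(\x;\xi)=-2\eps A\,(1+\|\xi\|)^{-s}\cos\langle\xi,\x-\x^\sigma\rangle.
\]
Then $\E f(\cdot;\xi)=F_\sigma$, and each sample has Hessian rank at most one. Its derivatives of orders $1,\dots,s$ are bounded by $2\eps A$. This is at most one for $d=\lfloor c\,\eps^{-1/s}\rfloor\le n$ with a small $c$. The first claim follows from \eqref{eq:needle} with $M=2^d$.

As an average of these samples, $F_\sigma$ satisfies Assumption \ref{as:smooth}, and its Hessian has trace norm at most one. The noiseless instances $f(\cdot;\xi)=F_\sigma$ give the second claim.
\end{proof}

\section{Conclusion}

Under Assumptions \ref{as:smooth}--\ref{as:min} with a fixed rank, global minimization takes a polynomial and dimension-free number of function evaluations. With $4r+6$ bounded derivatives, its exponent is the same as for convex quadratics. The gain comes from reconstructing each sample before averaging, since values of the average alone can be exponentially less useful. For less smooth losses, including those with only three bounded derivatives, we determine the exponent only up to an absolute constant factor. Its exact value remains open.

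\begin{thebibliography}{99}\small

\bibitem{akiyama} S.~Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

\bibitem{bg} K.~Balasubramanian and S.~Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. \emph{Found. Comput. Math.}, 22:35--76, 2022.

\bibitem{br} P.~Blanc and J.~D.~Rossi. Games for eigenvalues of the Hessian and concave/convex envelopes. \emph{J. Math. Pures Appl.}, 127:192--215, 2019.

\bibitem{clmo} C.~Cartis, X.~Liang, E.~Massart and A.~Otemissov. Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825, 2024.

\bibitem{cmo} C.~Cartis, E.~Massart and A.~Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.

\bibitem{cl} M.~G.~Crandall and P.-L.~Lions. Viscosity solutions of Hamilton--Jacobi equations. \emph{Trans. Amer. Math. Soc.}, 277:1--42, 1983.

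\bibitem{ds} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\bibitem{duchi} J.~C.~Duchi, M.~I.~Jordan, M.~J.~Wainwright and A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 61:2788--2806, 2015.

\bibitem{fsv} M.~Fornasier, K.~Schnass and J.~Vyb\'iral. Learning functions of few arbitrary linear parameters in high dimensions. \emph{Found. Comput. Math.}, 12:229--262, 2012.

\bibitem{hn} P.~Hartman and L.~Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.}, 81:901--920, 1959.

\bibitem{heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, LNCS 2179. Springer, 2001.

\bibitem{jl} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.

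\bibitem{liu} Y.~Liu, W.~Peng, T.~Wang and J.~Yu. Zeroth-order stochastic cubic Newton method revisited. arXiv:2410.22357, 2024.

\bibitem{mezo} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D.~Lee, D.~Chen and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.

\bibitem{muv} S.~Mayer, T.~Ullrich and J.~Vyb\'iral. Entropy and sampling numbers of classes of ridge functions. \emph{Constr. Approx.}, 42:231--264, 2015.

\bibitem{ny} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.

\bibitem{peng} Y.~Peng, Z.~Tang and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

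\bibitem{tc} H.~Tyagi and V.~Cevher. Learning non-parametric basis independent models from point queries via low-rank methods. arXiv:1310.1826, 2013.

\bibitem{wainwright} M.~J.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.

\bibitem{rembo} Z.~Wang, F.~Hutter, M.~Zoghi, D.~Matheson and N.~de~Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artificial Intelligence Res.}, 55:361--387, 2016.

\bibitem{yue} P.~Yue, L.~Yang, C.~Fang and Z.~Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

\end{thebibliography}

\end{document}
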